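# QUASI-CONCAVE PROGRAMMING WITH FINITELY MANY DIRECTIONAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Consider the maximization of $f(x)$ over the points $x\ge0$ of $\mathbb R^n$ that satisfy $g^j(x)\ge0$, $j=1,\dots,m$. All the functions are defined on the non-negative orthant and are quasi-concave: the value at a convex combination of points is at least the smallest of the values at those points. For a feasible point $x^0$, multipliers $\lambda_j$, and vectors $p,q^1,\dots,q^m$, the Kuhn-Tucker-Lagrange conditions read

$$
p+\sum_j\lambda_jq^j\le0,\qquad x^0\cdot\Big(p+\sum_j\lambda_jq^j\Big)=0,\qquad \lambda_jg^j(x^0)=0,\qquad\lambda_j\ge0. \tag{KTL}
$$

Call a variable *relevant* if it is positive at some feasible point. Arrow and Enthoven [2, Theorem 1] take the functions to be differentiable, with gradients $p$ and $q^j$ at $x^0$. They prove that (KTL) implies a global maximum in four cases:

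- (a) some $p_i$ is negative;
- (b) $p_i$ is positive for a relevant variable;
- (c) $p\ne0$ and $f$ is twice differentiable near $x^0$;
- (d) $f$ is concave.

To write down (KTL) one needs only partial derivatives, whereas the theorem assumes a total differential. For a concave function at an interior point the two requirements agree [14, Theorem 25.2]. For a quasi-concave function they do not, and the conclusion can be lost.

For example, let $n=4$, $x^0=(1,1,1,1)$ and $v=x-x^0$. Put $\varphi(s)=\max(s,2s)$ and

$$
f(x)=\min\Big\{\varphi\Big(\sum v_i-\tfrac12\max(v_3,v_4)\Big),\ \tfrac12\varphi\Big(\sum v_i+\min(v_1,v_2)\Big)\Big\}. \tag{1.1}
$$

This function is continuous, strictly increasing and quasi-concave. Its four partial derivatives at $x^0$ exist and equal $1$, so (KTL) holds for the constraint $\sum x_i\le4$. Yet $f(x^0)=0$, while $f=0.2$ at the feasible point $(1.5,1.5,0.4,0.4)$.

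We show that the total differential can nevertheless be dispensed with, and we determine what has to replace it. The results, for continuous quasi-concave functions, are as follows.

1. All four cases remain true with one-sided derivatives along finitely many suitably placed rays from $x^0$. For each function $n+1$ rays are enough. Case (c) requires a quadratic remainder along the rays and the absence of infinite upward slopes. A constraint tested along rays on which it increases must have a zero set without interior (Theorem 1).

2. The placement of the rays is governed by a polyhedral covering condition. For the objective, that condition is necessary as well as sufficient. If $n\ge3$, $x^0>0$ and $p\ne0$, the number $n+1$ is the least possible (Theorem 2). The quadratic remainder in (c) is also best possible.

3. If $x^0>0$ and $p\ne0$, the partial derivatives of the objective suffice precisely when $n\le3$. For $n\ge4$ they can misjudge an improving move by a factor of at most $n-2$, and this factor is sharp (Theorem 3).

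4. Suppose that the same lines in general position must serve for every program with $x^0>0$ and $p\ne0$. For $n\ge3$, the least number of lines is exactly $\nu(n-1)+1$, where $\nu$ is the function in McMullen's problem on convex polytopes (Theorem 4). This number is at least $2n$ and less than $5n/2$.

Earlier extensions of the Arrow-Enthoven theorem are of two kinds. Those of Mangasarian [12], Ferland [7], Crouzeix and Ferland [5], and Ivanov [9] keep differentiability. Nonsmooth versions use Dini derivatives, as in Diewert [6], or subdifferentials, as in Suzuki [15], Lara and Ramos [10], and Alizadeh and Lara [1]. Their hypotheses concern all feasible directions or whole level sets. We know of no earlier version that uses only finitely many rays.

The closest work on the derivatives themselves is Crouzeix's [3, 4]. He showed that finite two-sided derivatives in *all* directions make a quasi-concave function differentiable, and that the positive and negative parts of its directional derivative have separate concavity properties. Lemma 1 below is a finite form of the latter idea.

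Our hypotheses do not imply differentiability. Let $n\ge2$, take finitely many lines through the origin, none orthogonal to $p$, and let $a$ be close to $p$ but not proportional to it. The quasi-concave function $\min\{p\cdot v,\ \max(2a\cdot v,\tfrac12a\cdot v)\}$ agrees with $p\cdot v$ on those lines and has a kink at the origin.

## II. SUFFICIENT CONDITIONS ALONG FINITELY MANY RAYS

Let $T$ be the cone of vectors $d$ such that $x^0+td\ge0$ for small $t>0$. Let $R$ be a finite, possibly empty, set of non-zero vectors in $T$. We say that $f$ *has slope $p$ along $R$* if

$$
f(x^0+tr)=f(x^0)+t\,p\cdot r+o(t)\qquad(t\downarrow0,\ r\in R). \tag{2.1}
$$

Divide $R$ into $R_-,R_0,R_+$ according to the sign of $p\cdot r$. Only the rays matter, so in proofs we scale the vectors to have $p\cdot r\in\{-1,0,1\}$. Write $\operatorname{cone}S$ for the set of non-negative combinations of $S$, with $\operatorname{cone}\emptyset=\{0\}$. For $r\in R_-$ define

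$$
K_r=\{\alpha r-y-z:\ \alpha\ge0,\ y\in\operatorname{cone}R_-,\ z\in\operatorname{cone}(R_0\cup R_+),\ p\cdot(\alpha r-y)\le0\}, \tag{2.2}
$$

and for $r\in R_0\cup R_+$ define

$$
K_r=\{\alpha r-y:\ \alpha\ge0,\ y\in\operatorname{cone}R_+,\ p\cdot(\alpha r-y)\le0\}. \tag{2.3}
$$

These are closed polyhedral cones in the half-space $p\cdot d\le0$. We call $R$ *decisive for $p$* if they cover $\{d\in T:p\cdot d<0\}$. The definition does not involve $f$.

The simplest examples are *frames*. A frame consists of a basis $r_1,\dots,r_n$ lying in $T$, together with one vector $r_0$ whose coordinates in that basis are all positive. The frame is *ascending* if every $p\cdot r_i>0$. It is *descending* if $p\ne0$ and every $p\cdot r_i\le0$. For any $d$, the vector $\alpha r_0-d$ has positive coordinates when $\alpha$ is large. For either kind of frame, therefore,

$$
K_{r_0}=\{d:p\cdot d\le0\}, \tag{2.4}
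$$

and the frame is decisive.

**Theorem 1.** *Let $f,g^1,\dots,g^m$ be continuous and quasi-concave for $x\ge0$, and let (KTL) hold at the feasible point $x^0$. Suppose that $f$ has slope $p$ along a set $R$ decisive for $p$. For each $j$ with $\lambda_j>0$, suppose that $g^j$ has slope $q^j$ along a set $R^j$ decisive for $q^j$, and that either $q^j\cdot r\le0$ on $R^j$ or the set $\{g^j=0\}$ has no interior point. Suppose also that one of the following holds:*

*(a) $p_i<0$ for some $i$;*

*(b) $p_i>0$ for some relevant variable $x_i$;*

*(c) the cones $K_r$, $r\in R_+$, cover $\{d\in T:p\cdot d=0\}$, the remainder in (2.1) is $O(t^2)$ for $r\in R_+$, and*

$$
\limsup_{t\downarrow0}\frac{f(x+tv)-f(x)}t<\infty\qquad\text{whenever }x\ge0,\ x+v\ge0; \tag{2.5}
$$

*(d) $f$ is concave and $R$ contains a frame.*

*Then $x^0$ is a global solution of the program.*

By (2.4), any ascending frame meets the covering requirement in (c).

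The theorem includes that of [2], with twice differentiability taken in its usual sense. Indeed, a differentiable function has its gradient $q$ as slope along every $R$. If $q\cdot d\ge0$ on $T$, the empty set is decisive; otherwise $T$ contains a descending frame. This disposes of the constraints and of (a) and (b). For (d) we adjoin any frame. If $p\ne0$ and (a) fails, $T$ contains an ascending frame. Taylor's formula then gives the remainder in (c), and differentiability gives (2.5).

The proof uses two lemmas. In them $f$ is any quasi-concave function with slope $p$ along $R$, and $x^0+d\ge0$. We write $F(v)=f(x^0+v)-f(x^0)$.

**Lemma 1.** *(i) If $d=\alpha r-y-z$ as in (2.2), with $p\cdot(\alpha r-y)<0$, then $F(d)<0$.*

*(ii) If $d=\alpha r-y$ as in (2.3), with $p\cdot d<0$, then $F(d)\le0$.*

*Proof.* (i) Write $y=\sum\theta_kw_k$ with $w_k\in R_-$ and $\theta_k\ge0$. The hypothesis says that $\theta=\sum\theta_k<\alpha$. Choose $\beta$ strictly between $\theta$ and $\alpha$, and put $\kappa=(1-\theta/\beta)/2$. Then

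$$
t\alpha r=\sum_k\frac{\theta_k}\beta\,(t\beta w_k)+\kappa\,\frac{tz}\kappa+\kappa\,\frac{td}\kappa
$$

is a convex combination of points that lie in the domain of $F$ for small $t$.

By (2.1), $F(t\beta w_k)=-\beta t+o(t)$. By (2.1) and quasi-concavity, $F(tz/\kappa)\ge-o(t)$. If $F(d)\ge0$, then also $F(td/\kappa)\ge0$. Hence $F(t\alpha r)\ge-\beta t+o(t)$. But $F(t\alpha r)=-\alpha t+o(t)$ and $\alpha>\beta$, a contradiction.

(ii) Write $y=\sum\theta_kv_k$ with $v_k\in R_+$ and $\theta_k\ge0$. Now $\theta=\sum\theta_k>\alpha\,p\cdot r\ge0$. Use the convex combination

$$
t\alpha r=t\,d+(1-t)\sum_k\frac{\theta_k}\theta\,\frac{t\theta v_k}{1-t}. \tag{2.6}
$$

If $F(d)>0$, it gives $F(t\alpha r)\ge\theta t+o(t)$. Thus $\alpha\,p\cdot r\ge\theta$, again a contradiction. ∎

**Lemma 2.** *Let $f$ be continuous and let $R$ be decisive for $p$. Then $F(d)>0$ implies $p\cdot d\ge0$. If $R_+$ is empty, or if $\{F=0\}$ has no interior point, then $F(d)\ge0$ also implies $p\cdot d\ge0$.*

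*Proof.* Suppose that $F(d)>0$ and $p\cdot d<0$ hold at some point. They then hold on a non-empty open subset of $\mathbb R^n$. Finitely many closed cones $K_r$ cover that subset, so we may take $d$ interior to one of them. If $r\notin R_-$, this contradicts Lemma 1(ii). If $r\in R_-$, then $d-\varepsilon r\in K_r$ for some $\varepsilon>0$. So $d$ has a representation (2.2) with strict inequality, contrary to Lemma 1(i).

Next let $R_+$ be empty. A vector $d\in T$ with $p\cdot d<0$ must then lie in a cone (2.2), and $p\cdot z=0$ in its representation. Lemma 1(i) gives $F(d)<0$.

Finally, if $R_+$ is not empty, $F$ takes positive values. The convex set $\{F\ge0\}$ is then the closure of its interior. If $\{F=0\}$ has no interior point, $\{F>0\}$ is dense in $\{F\ge0\}$, and we pass to the limit in the first assertion. ∎

*Proof of Theorem 1.* Let $x$ be feasible. If $\lambda_j>0$, then $g^j(x)\ge0=g^j(x^0)$, and Lemma 2 gives $q^j\cdot(x-x^0)\ge0$. As in [2], (KTL) now yields

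$$
p\cdot(x-x^0)=\Big(p+\sum\lambda_jq^j\Big)\cdot x-\sum\lambda_j\,q^j\cdot(x-x^0)\le0. \tag{2.7}
$$

Assume that some feasible $x^1$ has $f(x^1)>f(x^0)$, and put $d=x^1-x^0$. We reach a contradiction in each case. The perturbations in the first two cases are those of [2].

**(a)** Let $e_i$ be the $i$th unit vector. For small $\varepsilon>0$ we have $F(d+\varepsilon e_i)>0$ and, by (2.7), $p\cdot(d+\varepsilon e_i)<0$. This contradicts Lemma 2.

**(b)** The feasible set is convex. By moving $x^1$ slightly toward a feasible point with positive $i$th coordinate, we may suppose that $x^1_i>0$. Now argue as in (a), with $d-\varepsilon e_i$.

**(c)** We may suppose that (a) and (b) fail. Then $p_i=0$ for every relevant variable, so $p\cdot d=0$. By hypothesis $d=\alpha r-y$, with $r\in R_+$, $y\in\operatorname{cone}R_+$ and $p\cdot y=\alpha$. Since $d\ne0$, we have $\alpha>0$. The vector $u=y/\alpha$ is a convex combination of members of $R_+$, and $r=u+d/\alpha$. For some $C>0$ and all small $t>0$,

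$$
F(tu)\ge t-Ct^2,\qquad F(tr)\le t+Ct^2. \tag{2.8}
$$

Let $s^*=\inf\{s\in[0,1]:F(sd)>0\}$. Then $s^*<1$ by continuity, and $F(sd)>0$ for $s^*<s\le1$ by quasi-concavity. Fix such an $s$. For small $t$,

$$
F\ge t-Ct^2\quad\text{on the segment from }tu\text{ to }sd. \tag{2.9}
$$

This segment contains the point $t'r$, where $t'=\alpha st/(\alpha s+t)<t$. From (2.8) and (2.9),

$$
\frac{t^2}{\alpha s+t}=t-t'\le2Ct^2 .
$$

Letting $t\downarrow0$ gives $s\ge1/(2C\alpha)$. Hence $s^*>0$, and $F(s^*d)\le0$ by continuity.

The same segment contains $s^*d+(1-s^*/s)tu$. Therefore (2.9) also gives

$$
\limsup_{\tau\downarrow0}\frac{F(s^*d+\tau u)-F(s^*d)}\tau\ge\frac s{s-s^*}.
$$

The left side does not depend on $s$. Letting $s\downarrow s^*$ contradicts (2.5).

**(d)** Here the argument is the familiar one for concave functions. Choose $\alpha>0$ so large that $\alpha r_0=d+\sum_{i\ge1}c_ir_i$ with all $c_i>0$. The directional derivative $F'(0;\cdot)$ is positively homogeneous and superadditive on $T$, so

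$$
\alpha\,p\cdot r_0\ge F'(0;d)+\sum c_i\,p\cdot r_i .
$$

Thus $F(d)\le F'(0;d)\le p\cdot d\le0$. ∎

We close this part by showing that the two analytic requirements in (c) are needed. Both examples use the device, taken from [2], of a function with straight level lines. The variables are $u,v\ge0$, the constraint is $-v\ge0$, and $x^0=0$, $p=(0,1)$, $\lambda=1$.

*The remainder $O(t^2)$ cannot be replaced by $O(t^2h(t))$ for any positive $h$ that tends to infinity as $t\downarrow0$, even when $f$ is everywhere differentiable.* Choose $\varepsilon_k\downarrow0$ so that $1/h\le2^{-k}$ on $(0,\varepsilon_k]$, and put

$$
X(z)=\sqrt z+\sum_{k\ge1}2^{1-k}\frac z{z+\varepsilon_{k+1}} .
$$

This function is continuous, increasing and concave, vanishes at $0$, and is smooth for $z>0$. Moreover $X(z)\ge1/h(z)$ for small $z>0$. Let $f(0,0)=0$, and elsewhere let $f(u,v)$ be the positive root $z$ of

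$$
\frac u{X(z)}+\frac vz=1 .
$$

The upper level sets are convex, and $f$ is smooth away from the origin.

Put $\rho=u+v$. As $\rho\to0$ we have $z\to0$, and $z=v+uz/X(z)\le\rho$. Since $z/X(z)$ is increasing,

$$
0\le f(u,v)-v\le\frac{\rho^2}{X(\rho)}\le\min\{\rho^2h(\rho),\ \rho^{3/2}\}.
$$

So $f$ is differentiable at the origin, with the stated remainder along every ray normalized by $u+v=1$. But $f(u,0)>0$ for $u>0$.

*Condition (2.5) cannot be omitted.* Let $f(u,v)$ be the larger root of $z^2+(1-u-v)z-v=0$. This function is continuous and non-negative. For $z>0$ the inequality $f\ge z$ is linear in $(u,v)$, so $f$ is quasi-concave. It is analytic near the origin, with gradient $(0,1)$ there. Yet $f(2,0)=1>f(0,0)$.

## III. NECESSARY CONDITIONS ON THE RAYS

Whenever a covering condition on $R$ fails in a case where it is used, there is a counterexample with the single linear constraint

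$$
g(x)=-p\cdot(x-x^0)\ge0. \tag{3.1}
$$

For this constraint (KTL) holds with $\lambda=1$.

**Theorem 2.** *Let $x^0\ge0$, $p\ne0$ and $R$ be given.*

*(i) If $R$ is not decisive for $p$, then (a) or (b) holds for the constraint (3.1). Moreover there is a continuous, piecewise linear, quasi-concave $f$, satisfying (2.1) with zero remainder, such that $f(x)>f(x^0)$ at some $x\ge0$ with $p\cdot(x-x^0)<0$.*

*(ii) Suppose that $p\cdot d\ge0$ on $T$, and that some non-zero $d\in T$ with $p\cdot d=0$ lies in none of the cones $K_r$, $r\in R_+$. Then there is a locally Lipschitz quasi-concave $f$, satisfying (2.1) with remainder $O(t^2)$, for which $x^0$ is not a maximum subject to (3.1).*

*(iii) If $n\ge3$ and $x^0>0$, every set decisive for $p$ has at least $n+1$ members.*

*Proof.* (i) Take $d\in T$ with $p\cdot d<0$, outside every $K_r$. If (a) fails, some $i$ has $p_i>0$ and $d_i<0$. Then $x^0_i>0$, so (b) holds.

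If $R$ is empty, take $f(x)=d\cdot x$. Otherwise, separation gives for each $r\in R$ a vector $a_r$ with $a_r\cdot d>0$ and $a_r\cdot k\le0$ for all $k\in K_r$. Observe that:

- if $r\in R_-$, then $K_r$ contains $r$, $r-R_-$, $-R_0$ and $-R_+$;
- if $r\in R_0$, then $K_r$ contains $r$ and $-R_+$;
- if $r\in R_+$, then $K_r$ contains $r-R_+$ and $-R_+$.

Add a small positive multiple of $p$ to each $a_r$, and rescale. We keep $a_r\cdot d>0$ and obtain

$$
\begin{array}{lll}
r\in R_-:& a_r\cdot r=-1,& a_r\ge-1\text{ on }R_-,\quad a_r\ge0\text{ on }R_0,\quad a_r>0\text{ on }R_+;\\
r\in R_0:& a_r\cdot r\le0,& a_r>0\text{ on }R_+;\\
r\in R_+:& a_r\cdot r=1,& a_r\ge1\text{ on }R_+.
\end{array} \tag{3.2}
$$

In these three cases let $\varphi_r(s)$ be $\max(s,Ms)$, $\max(0,Ms)$ and $\max(0,s)$ respectively, where $M>1$. Define

$$
f(x^0+v)=\min_{r\in R}\varphi_r(a_r\cdot v).
$$

Each term is a non-decreasing function of a linear form, so $f$ is quasi-concave. It is also positively homogeneous in $v$.

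Let $M$ be large and $v\in R$. By (3.2), every term is at least $p\cdot v$, and the term with $r=v$ equals $p\cdot v$. Thus (2.1) holds with zero remainder. At $v=td$, $t>0$, every term is positive.

(ii) Here $R_-$ is empty. For $r\in R_+$ choose $a_r$ as in (3.2), with $a_r\cdot d>0$. For real $\xi$ and $\eta\ge0$ put

$$
\psi(\xi,\eta)=s^2,\qquad s=\tfrac12\big(\xi+\sqrt{\xi^2+4\eta}\,\big).
$$

For $z>0$, the inequality $\psi\ge z$ is equivalent to $\eta+\xi\sqrt z\ge z$, so $\psi$ is quasi-concave. For $\eta>0$ we have $0\le\psi_\eta\le2$ and $0\le\psi_\xi\le2s$, so $\psi$ is locally Lipschitz on the closed half-plane.

Let $f(x^0+v)$ be the least of $\psi(d\cdot v,\,2p\cdot v)$ and the numbers $\max(0,a_r\cdot v)$, $r\in R_+$. Along $r\in R_+$ the first term is $2t+o(t)$, and so $f(x^0+tr)=t$ for small $t$. Along $r\in R_0$ we have $0\le f(x^0+tr)\le t^2(d\cdot r)^2$. Along $d$, which is feasible, every term is positive.

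(iii) Let $R$ have at most $n$ members. All the cones lie in the span of $R$, so $R$ can be decisive only if it is a basis. In that basis a member of $K_r$ has at most one positive coordinate.

Choose $r\in R$ with $p\cdot r\ne0$ and two other members $r',r''$. For a suitable real $c$, the vector $d=r'+r''+cr$ has $p\cdot d<0$. It belongs to $T=\mathbb R^n$ and to none of the cones. ∎

## IV. EXTENSIONS OF THE RESULTS

**(1) Other Domains.** The orthant may be replaced by any convex set $X$ with interior points, $T$ being the cone generated by $X-x^0$. The first two conditions in (KTL) become

$$
\Big(p+\sum\lambda_jq^j\Big)\cdot d\le0\qquad(d\in T).
$$

Cases (a) and (b) are replaced by the condition that $p\cdot(\bar x-x^0)<0$ for some $\bar x\in X$. Under that condition, moving $x^1$ slightly toward $\bar x$ contradicts Lemma 2. If the condition fails, then $p\cdot(x^1-x^0)=0$, and the proof of (c) applies. The proofs of the lemmas and of (d) are unchanged.

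**(2) Slopes That Do Not Add Up.** Let $r_0=r_1+\dots+r_n$ be a frame, and let

$$
\ell_i=\liminf_{t\downarrow0}F(tr_i)/t\qquad(i=0,\dots,n)
$$

be positive and finite. No derivative is assumed to exist. Define $p$ by $p\cdot r_i=\ell_i$ for $i\ge1$. If $d=\sum_{i\ge1}c_ir_i$ and $F(d)>0$, then

$$
p\cdot d\ge-\Big(\ell_0-\sum_{i\ge1}\ell_i\Big)\max(0,c_1,\dots,c_n). \tag{4.1}
$$

To see this, call the maximum $\alpha$ and put $y=\alpha r_0-d$. If $y\ne0$, the combination (2.6) gives $\alpha\ell_0\ge p\cdot y$. If $y=0$, that inequality is trivial. Rearranging it gives (4.1). Thus one number, the failure of additivity along the frame, bounds the error in the first-order test over the whole domain.

## V. APPLICATIONS IN ECONOMICS

**(1) The Household.** Let a continuous quasi-concave utility function have finite positive right-hand marginal utilities $p_i$ at $x^0\ge0$. Suppose that, for one bundle $b>0$, the right-hand derivative along $b$ equals $\sum p_ib_i$. Then $e_1,\dots,e_n,b$ is an ascending frame. With positive prices and income every good is relevant. By Theorem 1(b), the usual first-order conditions then identify $x^0$ as a demand, at corners as well as in the interior.

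With three goods or fewer, all of them consumed, Theorem 3 below shows that two-sided marginal utilities make the test along $b$ unnecessary. With four goods it is needed. In example (1.1) the derivative along $(1,1,1,1)$ is $5$, while the marginal utilities add up to $4$.

**(2) The Firm.** Let $Y$ be a continuous quasi-concave production function, homogeneous of any degree $k>0$. Suppose that it has finite positive right-hand marginal products $q_i$ at $x^0>0$. Its derivative along $x^0$ is $kY(x^0)$. So $Y$ has slope $q$ along the frame $e_1,\dots,e_n,x^0$ exactly when Euler's identity $q\cdot x^0=kY(x^0)$ holds at that point.

In that case $Y(x^0)>0$, and by homogeneity the isoquant through $x^0$ has no interior. By Theorem 1(a), $x^0$ minimizes the cost of its output at positive input prices proportional to $q$.

## VI. PROPERTIES OF DIRECTIONS FIXED IN ADVANCE

Whether a frame is ascending or descending depends on $p$. We now ask what can be learned from two-sided derivatives along lines chosen beforehand. Throughout this part $x^0>0$, so that "(a) or (b)" means simply $p\ne0$.

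We begin with the coordinate axes. For a move $d$, the gains and losses predicted by the partial derivatives are

$$
G(d)=\sum_i\max(p_id_i,0),\qquad L(d)=\sum_i\max(-p_id_i,0).
$$

**Theorem 3.** *Let $f$ be quasi-concave and have finite partial derivatives $p_1,\dots,p_n$ at $x^0>0$. Then*

$$
f(x^0+d)>f(x^0)\quad\text{implies}\quad L(d)\le\max(1,n-2)\,G(d). \tag{6.1}
$$

*For $n\le3$, the set $\{\pm e_1,\dots,\pm e_n\}$ is decisive for every $p$. For $n\ge4$ the factor $n-2$ cannot be lowered, even among continuous functions that have partial derivatives everywhere and are continuously differentiable except at $x^0$.*

*Proof.* Take $R=\{\pm e_i\}$, and suppose that $p_id_i<0$. Write $d=d_ie_i-y-z$, where $-y$ is the sum of the terms $d_ke_k$ with $p_kd_k>0$. This is a representation of the form used in (2.2), with

$$
p\cdot(d_ie_i-y)=p_id_i+G(d).
$$

By Lemma 1(i) this number cannot be negative. So no single loss exceeds $G(d)$, and (6.1) follows if there are at most $n-2$ losing coordinates, or none.

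If there is a loss, there must also be a gain. The only remaining case is therefore that of $n-1$ losses and one gain, say in coordinate $k$. Then $d=d_ke_k-y$ with $y\in\operatorname{cone}R_+$, and Lemma 1(ii) gives $L(d)\le G(d)$. This proves (6.1).

For $n\le3$, (6.1) says that $p\cdot d\ge0$. By Theorem 2(i), $R$ is decisive.

Now let $n\ge4$, $0<\theta<1$ and $d=(\frac12,\frac12,-\theta,\dots,-\theta)$. Consider the cube $[\alpha,1]^n$. For small $\alpha>0$, the function $a\mapsto a\cdot d$ is positive at the vertex $(1,1,\alpha,\dots,\alpha)$ and at its $n$ neighbors. So we may choose, in the relative interior of each facet, a point with $a\cdot d>0$.

For each facet take a ball, tangent to it at the chosen point, and large enough to contain all the chosen points. Take one more ball that contains these points and lies in the half-space $a\cdot d>0$. The intersection $\Gamma$ of the balls is strictly convex. Hence

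$$
U(v)=\min_{a\in\Gamma}a\cdot v
$$

is concave, positively homogeneous, and continuously differentiable for $v\ne0$. It satisfies $U(e_i)=\alpha$, $U(-e_i)=-1$ and $U(d)>0$.

Put $\sigma(t,v)=t$ for $t\le0$, and

$$
\sigma(t,v)=\alpha t+(1-\alpha)\frac{t|v|^2}{t+|v|^2}\qquad(t>0).
$$

This function is continuous, increases in $t$ with slope at least $\alpha$, and is continuously differentiable where $v\ne0$. Define $f(x^0+v)$ as the root $t$ of

$$
\sigma(t,v)+|v|^2=U(v). \tag{6.2}
$$

Then $f$ is continuous, and continuously differentiable except at $x^0$.

The Hessian in $v$ of $t|v|^2/(t+|v|^2)$ has least eigenvalue $(2-6s)/(1+s)^3\ge-\frac12$, where $s=|v|^2/t$. So the left side of (6.2) is convex in $v$ for each $t$, and the sets $\{f\ge t\}$ are convex.

Finally, (6.2) gives

$$
f(x^0+v)=\max\{U(v),\,U(v)/\alpha\}+O(|v|^2).
$$

Every partial derivative at $x^0$ therefore equals $1$, and $f(x^0+td)>0=f(x^0)$ for small $t>0$. Since $L(d)/G(d)=(n-2)\theta$, the factor is sharp. ∎

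We turn to arbitrary lines. Call a finite set $V$ of non-zero vectors *universal* if the following is true. Whenever continuous quasi-concave functions $f,g^j$ have slopes $p,q^j$ along $V\cup(-V)$ at a feasible $x^0>0$, and (KTL) holds with $p\ne0$, the point $x^0$ is a global solution. By Theorem 2(i), a universal set spans $\mathbb R^n$. Vectors are in *general position* if any $n$ of them are linearly independent.

McMullen's problem asks for the largest number $\nu(k)$ such that any $\nu(k)$ points in general position in $\mathbb R^k$ can be carried onto the vertices of a convex polytope by a projective transformation that keeps them finite. In homogeneous coordinates, $\nu(n-1)$ is the largest $N$ with this property: any $N$ vectors in general position in $\mathbb R^n$ can be given signs so that they generate distinct extreme rays of a pointed cone. We use the following published results.

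- Larman [11] proved that $\nu(k)\ge2k+1$ for $k\ge2$, with equality for $k=2,3$. Equality for all $k\ge2$ is the conjectured answer.
- Forge, Las Vergnas and Schuchert [8] proved that $\nu(4)=9$.
- Ramírez Alfonsín [13] proved that $\nu(k)<2k+\lceil(k+1)/2\rceil$.

**Theorem 4.** *Let $n\ge3$. The smallest universal set in general position has exactly $\nu(n-1)+1$ members. Every universal set, in general position or not, has at least $\max\{2n,\nu(n-1)\}$ members.*

Thus the least size of a universal set is $6$, $8$ and $10$ for $n=3$, $4$ and $5$. For every $n\ge3$ it is at least $2n$ and less than $5n/2$. We do not settle McMullen's problem. The theorem shows that its conjectured answer is correct if and only if, for every $n\ge3$, some $2n$ vectors in general position are universal.

*Proof.* Write $\nu=\nu(n-1)$.

*Sufficiency.* Choose $\nu+1$ vectors in general position that admit no signs of the kind just described, and call this set $V$. Let $q\ne0$. Choose $q'$ close to $q$ and orthogonal to no member of $V$, and give the vectors signs so that $q'\cdot v<0$. They then generate a pointed cone, and $q\cdot v\le0$ for each of them.

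By the choice of $V$, one vector is a non-negative combination of the others. By Carathéodory's theorem and general position, it is a positive combination of a basis. So $V\cup(-V)$ contains a descending frame for every $q\ne0$. For $q=0$ the empty set is decisive. Theorem 1 now shows that $V$ is universal.

*Necessity.* Call a choice of signs for a set $V$ *weakly convex* if, for each signed vector $v$, there is a vector $h_v\ne0$ such that

$$
h_v\cdot v=0,\qquad h_v\cdot w\ge0\quad(w\in V). \tag{6.3}
$$

Every set of at most $\nu$ vectors has such a choice. To see this, approximate it by sets in general position, take unit supporting vectors, and pass to a subsequence along which the signs are constant and the supporting vectors converge.

We claim that *if $V$ is universal and has weakly convex signs, then $C=\operatorname{cone}V$ is pointed, and each facet of $C$ has a member of $V$ in its relative interior.* Supposing otherwise, we first find $p$, $d$ and vectors $h_v$ satisfying (6.3) and

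$$
p\cdot v>0,\qquad h_v\cdot d<0\quad(v\in V),\qquad p\cdot d=0. \tag{6.4}
$$

Suppose that $Z=C\cap(-C)\ne\{0\}$. Every $h_v$ is orthogonal to $Z$. Take $p_0$ orthogonal to $Z$ and positive on $C\setminus Z$. Perturb it slightly to a vector $p$ that is orthogonal neither to $Z$ nor to any member of $V$. Change the signs of members of $V\cap Z$ where necessary to make $p\cdot v>0$; this does not affect (6.3). Every $h_v$ is negative at an interior point of the original cone $-C$. Adding a suitable member of $Z$ to such a point gives $d$.

Suppose instead that $C$ is pointed, and that some facet, with inner normal $h$, has no member of $V$ in its relative interior. Every $v$ then lies on some other facet, and we take the inner normal of that facet as $h_v$. Let $p_0$ be positive on $C\setminus\{0\}$. A point $y$ slightly beyond the relative interior of the first facet has $h\cdot y<0$, $p_0\cdot y>0$, and $h_v\cdot y>0$ for all $v$. Take $d=-y$ and $p=h+cp_0$, with $c>0$ chosen so that $p\cdot y=0$. Again (6.4) holds.

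In either case, scale the vectors so that $p\cdot v=1$, and put $a_v=p-\varepsilon h_v$ with $\varepsilon>0$ small. Then

$$
a_v\cdot v=1,\qquad0<a_v\cdot w\le1\quad(w\in V),\qquad a_v\cdot d>0 .
$$

Move $d$ slightly, so that the last inequalities persist and $p\cdot d<0$. For large $M$, the continuous quasi-concave function

$$
g(x^0+u)=\min\Big\{\max(0,p\cdot u),\ \min_{v\in V}\max(a_v\cdot u,\ Ma_v\cdot u)\Big\}
$$

equals $p\cdot u$ on each line $\mathbb Rv$, and it vanishes at $u=td$ for $t\ge0$. With $f(x)=-p\cdot x$ and $\lambda=1$, (KTL) holds at $x^0$. But $x^0+td$ is feasible and better for small $t>0$. This contradicts universality and proves the claim.

Now let $V$ be universal, with $N$ members. If $N>\nu$, then $N\ge\nu+1\ge2n$ by Larman's bound. If $N\le\nu$, the claim applies. The cone $C$ has at least $n$ extreme rays and at least $n$ facets. Since $n\ge3$, a vector in the relative interior of a facet is not extreme, and so $N\ge2n$. Each facet also contains at least $n$ members of $V$, so $V$ is not in general position.

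It remains to exclude $N\le\nu-1$. In that case adjoin a vector $v'$ lying on no hyperplane spanned by members of $V$, and give the enlarged set weakly convex signs. The claim applies to the resulting signs on $V$. The signed vector $v'$ is not interior to $C$, by (6.3), and it is not on the boundary of $C$. So the inner normal $h$ of some facet has $h\cdot v'<0$.

Let $v\in V$ lie in the relative interior of that facet. The vector $h_v$ for the enlarged set must be a positive multiple of $h$. Hence $h_v\cdot v'<0$, contrary to (6.3). ∎
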